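# Exponentially Many Phases of Variational Bayes Learning in Bernoulli Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes learning of a Bernoulli mixture has a Dirichlet hyperparameter $a$ and a Beta hyperparameter $b$, and its known phase diagram has three phases. That diagram was derived for true distributions whose components are deterministic in all coordinates or in none. In this paper, we show that the number of phases has no polynomial bound once partly deterministic true components are allowed. In every large dimension $M$, we construct a true distribution for which a model with $K\le 3M^6$ components, only one of them redundant, has more than $2^{M/44}$ phases. For every realizable true distribution, the number of phases is at most $(2KM)^{O(KM)}$. We also determine exactly how the growth exponent of a single redundant component can depend on $b>1/2$, when $2a$ is an integer and $a<(M+1)/2$. All results concern the global minimum of the variational free energy as the sample size tends to infinity.

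## 1 Introduction

Variational Bayes (VB) learning is often run with more mixture components than the data require, and the hyperparameters decide what happens to the redundant ones. For mixtures of $M$-parameter exponential families, Watanabe and Watanabe [1, 2] bounded the VB free energy and found a transition at $a=(M+1)/2$. Wang and Yang [3] obtained matching bounds, and Pham, Le and Ho [4] derived limit laws. The last two papers assume a compact natural parameter space and an identifiable mixing measure. In their setting a redundant component receives $N^{o(1)}$ of the $N$ samples below the threshold and $N^{1-o(1)}$ above it.

In a Bernoulli mixture the parameters can reach $0$ and $1$, so that $b$ matters as well. Kaji, Watanabe and Watanabe [5] derived a diagram in the $(a,b)$-plane in which redundant components vanish, become deterministic, or become nondeterministic. Their Assumption (A) requires each true component to have either all of its parameters in $(0,1)$ or all of them in $\{0,1\}$. It excludes, for instance, a class of images in which some pixels are always blank and others vary. It is natural to ask whether adding a few more phases would cover all true distributions.

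In this paper, we prove that it would not. The worst-case number of phases is singly exponential in a power of the model size, and the lower bound needs only one redundant component. That component can hold of order $N^t$ samples for any rational $t\in(1/2,1]$. These phases appear in the quadrant $a<(M+1)/2$, $b>1/2$, which contains the uniform prior when $M\ge2$. In [5], this whole quadrant belongs to the phase in which redundant components vanish.

Our examples do not satisfy Assumption (A). They show that it cannot be dropped, and also that the description in [5] cannot hold uniformly over the distributions that satisfy it.

The idea is to make VB learning solve a parametric fractional covering problem. Several ingredients come from other fields. Parametric linear programs can have exponentially many breakpoints [6], and set cover relaxations can encode general linear programs [7]. Our covering problem encodes the sawtooth function of Yarotsky [8], whose linear relaxation was analysed in [9]. Components that make one entry of a table freely adjustable are familiar from nonnegative matrix factorization [10].

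## 2 Bernoulli mixture

For $x\in\{0,1\}^M$ and $\mu\in[0,1]^M$, put $B(x|\mu)=\prod_m\mu_m^{x_m}(1-\mu_m)^{1-x_m}$. The model is
$$p(x|\theta)=\sum_{k=1}^K\pi_kB(x|\mu_k),\qquad\theta=(\pi,\mu).$$
The prior of $\pi$ is $\mathrm{Dir}(a,\dots,a)$, and the $\mu_{km}$ have independent $\mathrm{Beta}(b,b)$ priors, where $a,b>0$. We write
$$\alpha=\frac{M+1}2-a,\qquad\beta=b-\frac12 .$$

The samples $X=(x_1,\dots,x_N)$ are drawn independently from a true distribution $p^*$ with support $\Omega$. Let $K^*$ be the least number of components that represents $p^*$. We always assume $K\ge K^*$, and we put $S(X)=-\frac1N\sum_n\log p^*(x_n)$.

## 3 Variational Bayes learning

Let $Z$ denote the component labels of the samples. The VB free energy is
$$\bar F(X)=\min_{q_1,q_2}\sum_Z\int q_1(Z)q_2(\theta)\log\frac{q_1(Z)q_2(\theta)}{p(X,Z,\theta)}\,d\theta .$$
A *VB solution* is a global minimizer. Its factor $q_1$ assigns sample $n$ to component $k$ with some probability $r_{nk}$, independently over $n$. Put
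$$N_k=\sum_nr_{nk},\qquad\nu_{km}=\sum_nr_{nk}x_{nm},\qquad\nu'_{km}=N_k-\nu_{km}.$$
When $K=K^*+1$, we say that the redundant component has *exponent* $t$ if every sequence of VB solutions satisfies
$$\log\bigl(1+\min_kN_k\bigr)=t\log N+O_p(1).$$
In limits as $N\to\infty$, the model, the hyperparameters and $p^*$ are fixed unless stated otherwise. No consistency condition is assumed.

## 4 Main Results

We begin with a statement that holds for every realizable true distribution.

**Theorem 1.** *There is a finite set $E\subset\mathbb Q^2$, depending only on $p^*$ and $K$, with the following properties. Put $\Lambda(\alpha,\beta)=\min_{(T,D)\in E}(\alpha T+\beta D)$.*

1. *$|E|\le(2KM)^{CKM}$ for an absolute constant $C$, and for all $a,b>0$,*
$$\bar F(X)-NS(X)=\Bigl(Ka-\frac12+\Lambda(\alpha,\beta)\Bigr)\log N+O_p(1).$$
2. *$\Lambda(\alpha,0)=\alpha K^*$ for $\alpha>0$.*
3. *If $K=K^*+1$ and a single $(T,D)\in E$ attains the minimum, then the redundant component has exponent $t=T-K^*$. If also $\alpha,\beta>0$, then $t\notin(0,1/2]$.*

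The proof is in Appendices A and B. A *phase* is a nonempty region of hyperparameters in which one given element of $E$ is the only minimizer. Phases are separated by rays from the point $(a,b)=(\frac{M+1}2,\frac12)$.

We next construct true distributions whose $\Lambda$ can be computed exactly.

**Covering problems.** Let $I=\{0,1,\dots,n\}$. Let $\Delta$ be a family of subsets of $I$ that is closed under taking subsets and contains $\{0\}$. For $0\le z\le1$, define
$$f_\Delta(z)=\min\Bigl\{\sum_{i\in I}y_i\;:\;y\in[0,1]^I,\ y_0=z,\ \sum_{i\in x}y_i\ge1\text{ for all }x\subset I,\ x\notin\Delta\Bigr\}.$$
This function is finite, convex and piecewise linear. We call $\Delta$ *admissible* if $f_\Delta$ is nondecreasing. Enlarging $I$ while keeping $\Delta$ only adds a constant to $f_\Delta$.

**Construction.** Take admissible families $\Delta_1,\dots,\Delta_L$ on $I$ and an integer $r$ with $2^{r-1}\ge L$. The coordinates are the elements of $I$, a set $J$ of $r$ further elements, and four elements $u,v,e_0,e_1$. Thus $M=n+r+5$. We identify a binary vector with the set of its nonzero coordinates.

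Choose distinct subsets $s_1,\dots,s_L$ of $J$ of even size, and put
$$W=\bigl\{s_\ell\cup x:\ 1\le\ell\le L,\ x\in\Delta_\ell\setminus\{\emptyset,\{0\}\}\bigr\}\ \cup\ \bigl\{s\cup\{0\}:\ s\subset J,\ s\ne s_1,\dots,s_L\bigr\}.$$
For $w\in W$, let $w^+=w\cup\{e_{|w|\bmod2}\}$. The true distribution has the following components:

- a point mass at each $s_\ell$;
- one *cube component*, with support $Q=\{\{0\}\cup y:y\subset J\cup\{u,v\}\}$;
- for each $w\in W$, an *edge component* with support $\{w,w^+\}$.

The weights are arbitrary positive numbers with sum one. The parameters that are not fixed by these supports are arbitrary in $(0,1)$.

**Theorem 2.** *This true distribution has $K^*=1+2^r+\sum_\ell(|\Delta_\ell|-2)$. Put $f=\sum_\ell f_{\Delta_\ell}$, $\kappa=n+3$ and $D_0=(M-1)|W|+\kappa+L(r+4)$. If $K=K^*+1$ and $\alpha,\beta>0$, then*
$$\Lambda(\alpha,\beta)=\alpha K^*+\beta D_0+\beta\min_{t\in\{0\}\cup[1/2,1]}\Bigl\{\sigma t+f\bigl(\min\{\tfrac12,1-t\}\bigr)\Bigr\},\qquad\sigma=\frac\alpha\beta+\kappa. \tag{1}$$

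The proof is in Appendix C. The mechanism is as follows. For $b>1/2$, a point mass lowers the free energy by spreading to nearby points, with probability $N^{-y_i}$ in direction $i$. The zeros of $p^*$ impose the covering constraints on $y$. The edge components compensate for the spread everywhere except at the points $s_\ell\cup\{0\}$. Compensation there requires the redundant component, whose size therefore controls $y_0$.

On an open set where the minimizer $t$ in (1) is constant, $\Lambda$ is linear with $\alpha$-coefficient $K^*+t$. By Theorem 1, this $t$ is the exponent of the redundant component. We use two kinds of covering problem, constructed in Appendix D.

**Lemma 1.**

1. *For each rational $z_0\in[0,1/2)$, there is an admissible family with $f_\Delta(z)=1+\max\{z,z_0\}$. We call it the kink at $z_0$.*
2. *For each integer $h\ge1$, there is an admissible family with $n=43(h+1)+1$ and $|\Delta|\le2(n+1)^6$ such that $f_\Delta$ has exactly $2^h$ linear pieces on $[0,2/5]$. Their slopes lie in $(1/4,3/4)$.*

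The main theorem follows from these.

**Theorem 3.** *Fix $a>0$ and $1/2<b'<b''<\infty$. For every sufficiently large $M$, there is a true distribution on $\{0,1\}^M$ such that $K=K^*+1\le3M^6$ and the segment $\{a\}\times(b',b'')$ meets more than $2^{M/44}$ phases. The redundant component has a different exponent in each of them.*

(Proof) Put $r=\lceil2\log_2M\rceil$, $n=M-r-5$ and $h=\lfloor(n-1)/43\rfloor-1$. For large $M$, we have $\alpha>0$ and $h\ge M/44$. As $b$ runs over $(b',b'')$, the number $\sigma$ runs over an interval whose length and endpoints are of order $M$. This interval contains $[n_0,n_0+1]$ for a positive integer $n_0=O(M)$.

Apply the construction to the following families, all regarded as families on $I$:

- one copy of the family of Lemma 1(2);
- $n_0$ kinks at $0$;
- $10(n_0+1)$ kinks at $2/5$.

For large $M$ we have $L=O(M)\le2^{r-1}$ and $K^*+1\le2M^6+O(M^2)\le3M^6$.

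Let $\sigma\in[n_0,n_0+1]$. On $(2/5,1/2)$, the slope of $f$ is at least $10(n_0+1)$. Hence $t=3/5$ is better in (1) than every $t\in[1/2,3/5)$. It is also better than $t=0$, because $f(1/2)-f(2/5)\ge n_0+1>3\sigma/5$.

It remains to minimize $f(z)-\sigma z$ over $z=1-t\in[0,2/5]$. There $f$ has $2^h$ distinct slopes, all in $(n_0,n_0+1)$. Therefore each of the $2^h+1$ endpoints of its linear pieces is the unique minimizer for an open interval of $\sigma$. (Q.E.D.)

We can also describe all the ways in which the exponent can depend on $b$.

**Theorem 4.** *Let $2a$ be a positive integer and $K=K^*+1$.*

1. *For every true distribution with $a<(M+1)/2$, there are $R\ge0$ and rational numbers*
$$\tfrac12=b_0<b_1<\dots<b_R,\qquad t_0=0,\qquad\tfrac12<t_1<\dots<t_R\le1$$
*such that the redundant component has exponent $t_j$ for $b_j<b<b_{j+1}$, where $b_{R+1}=\infty$.*
2. *Every such pair of lists is realized by some true distribution, in some dimension with $a<(M+1)/2$.*

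(Proof) 1. The minimizer of $(\alpha/\beta)T+D$ over $E$ changes at finitely many rational values of $b$, and $T$ increases at each change. By Theorem 1(2), $T=K^*$ when $b$ is close to $1/2$. Theorem 1(3) gives the rest.

2. If $R=0$, take a single component with all parameters in $(0,1)$. Then $\Lambda=\alpha$ for $\alpha,\beta>0$, by (2) below.

Let $R\ge1$. Choose a positive integer $A$ such that $At_1/(t_1-\frac12)$ and all the $A/(b_j-\frac12)$ are integers. Choose $n$ large enough to carry the kinks at $1-t_1,\dots,1-t_R$, with $\kappa=n+3$ divisible by $A$. Since $2a$ is an integer, there are arbitrarily large $r$ for which $\alpha$ is a positive multiple of $A^2$. For such $r$, the numbers $\sigma_j=\alpha/(b_j-\frac12)+\kappa$ are decreasing multiples of $A$. Put
$$\lambda_0=\frac{\sigma_1t_1}{t_1-1/2},\qquad\lambda_j=\sigma_{j+1}\quad(1\le j<R),\qquad\lambda_R=0.$$
These are decreasing integers. Use $\lambda_{j-1}-\lambda_j$ kinks at $1-t_j$ for each $j$. Then $L=\lambda_0=O(r)$, which is at most $2^{r-1}$ for large $r$.

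On $[1/2,1]$, the gain $f(1/2)-f(1-t)$ has successive slopes $\lambda_0,\lambda_1,\dots$, which change at $t_1,t_2,\dots$. Its value at $t_1$ is $\sigma_1t_1$. Include the point $t=0$ with gain $0$. The least concave majorant then has slope $\sigma_j$ on $[t_{j-1},t_j]$ and slope $0$ after $t_R$. So the minimizer in (1) is $t_j$ when $b_j<b<b_{j+1}$. (Q.E.D.)

The examples also limit what can be proved under Assumption (A).

**Corollary.** *In any true distribution given by the construction, replace the parameters $0$ and $1$ by $N^{-2}$ and $1-N^{-2}$, and call the result $p_N^*$. For large $N$, it satisfies Assumption (A) of [5] with $K^*$ nondeterministic components. The expansion of the free energy and the exponents found for $p^*$ remain valid when the $N$ samples are drawn from $p_N^*$.*

(Proof) The mixtures with $K^*-1$ components form a compact set that does not contain $p^*$, so $p_N^*$ needs $K^*$ components for large $N$. The two samples can be coupled to agree with probability at least $1-M/N$. When they agree, the VB solutions coincide and $NS(X)$ changes by $O(1/N)$. (Q.E.D.)

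## 5 Example

We illustrate Theorem 4 by an exact computation. Take $a=1$, $n=5$ and $r=9$, so that $M=19$, $\alpha=9$ and $\kappa=8$. Use 159 kinks at $1/3$, three kinks at $1/4$ and 14 kinks at $0$. The families of Appendix D have 25, 56 and 4 members respectively, so $K^*=4360$. With $K=4361$, formula (1) gives the following.

| Range of $b$ | Range of $\sigma$ | Order of $\min_kN_k$ |
|---|---|---|
| $1/2<b<3/4$ | $\sigma>44$ | $O_p(1)$ |
| $3/4<b<3/2$ | $17<\sigma<44$ | $N^{2/3}$ |
| $3/2<b<2$ | $14<\sigma<17$ | $N^{3/4}$ |
| $b>2$ | $8<\sigma<14$ | $N$ |

In particular, under the uniform prior $a=b=1$, the VB solution contains a spurious cluster of order $N^{2/3}$ samples.

## 6 Conclusion

The VB phase diagram of a Bernoulli mixture is finite for every realizable true distribution. When true components are partly deterministic, however, it can have exponentially many phases, even with one redundant component. Our examples depend only on which true parameters equal $0$ or $1$, and not on the values of the others.

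The results are asymptotic. Neighbouring exponents in Theorem 3 are exponentially close, so very large samples would be needed to separate them. It remains open which power of $KM$ is correct in the exponent of the worst-case count. We also do not know whether a fixed true distribution satisfying Assumption (A) can have exponentially many phases.

## Appendix A: Reduction to a deterministic problem

For real $N>0$, define
$$H(\theta)=\sum_{x\in\Omega}\bigl(p(x|\theta)-p^*(x)\bigr)^2+\sum_{x\notin\Omega}p(x|\theta),$$
$$T_N(\theta)=\sum_k\log(1+N\pi_k),\qquad D_N(\theta)=\sum_{k,m}\log\frac{1+N\pi_k}{1+N\pi_k\mu_{km}(1-\mu_{km})}.$$
Every term is nonnegative. For arbitrary real $\alpha,\beta$, put
$$G_N=\alpha T_N+\beta D_N,\qquad g_N(\alpha,\beta)=\min\{G_N(\theta):H(\theta)\le1/N\}. \tag{2}$$

Suppose that $g_N=\Lambda\log N+O(1)$, as Appendix B will show. Given $\theta$ and $N\ge1$, put $N'=N/(1+NH(\theta))\ge1/4$. Then $H(\theta)\le1/N'$ and $|G_N(\theta)-G_{N'}(\theta)|\le C\log(N/N')$. Therefore
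$$G_N(\theta)\ge\Lambda\log N-C\log\bigl(1+NH(\theta)\bigr)-C\qquad\text{for all }\theta. \tag{3}$$

For responsibilities $\mathbf r=(r_{nk})$, define $\hat\theta$ by $\hat\pi_k=N_k/N$ and $\hat\mu_{km}=\nu_{km}/N_k$. The latter is arbitrary if $N_k=0$.

**Lemma 2.** *If $g_N=\Lambda\log N+O(1)$, then $\bar F(X)-NS(X)=(Ka-\frac12+\Lambda)\log N+O_p(1)$. Moreover, every VB solution satisfies $NH(\hat\theta)=O_p(1)$ and $G_N(\hat\theta)=\Lambda\log N+O_p(1)$.*

(Proof) We start from the Stirling expansion used in [1, 5]. After minimization over $q_2$, the free energy of $\mathbf r$ is, up to a constant,
$$\bar F[\mathbf r]=\sum_{n,k}r_{nk}\log r_{nk}+\log\frac{\Gamma(Ka+N)}{\prod_k\Gamma(a+N_k)}+\sum_{k,m}\log\frac{\Gamma(2b+N_k)}{\Gamma(b+\nu_{km})\Gamma(b+\nu'_{km})}.$$
For fixed $c>0$, we have $\log\Gamma(c+x)=x\log x-x+(c-\frac12)\log(1+x)+O(1)$ uniformly in $x\ge0$. Also, uniformly in $x\ge0$ and $\mu\in[0,1]$,
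$$\log(1+x\mu)+\log(1+x(1-\mu))=\log(1+x)+\log(1+x\mu(1-\mu))+O(1). \tag{4}$$
Hence, uniformly in $\mathbf r$ and $X$,
$$\bar F[\mathbf r]=\Phi(\mathbf r,\hat\theta)+(Ka-\tfrac12)\log N+G_N(\hat\theta)+O(1),\qquad\Phi(\mathbf r,\theta)=\sum_{n,k}r_{nk}\log\frac{r_{nk}}{\pi_kB(x_n|\mu_k)}.$$
The point $\hat\theta$ minimizes $\Phi(\mathbf r,\cdot)$. Also $\Phi(\mathbf r,\theta)\ge-\sum_n\log p(x_n|\theta)$, with equality when
$$r_{nk}=\pi_kB(x_n|\mu_k)/p(x_n|\theta). \tag{5}$$

*Lower bound.* Let $\hat p$ be the empirical distribution, and put $\xi=N\,\mathrm{KL}(\hat p\|p^*)=O_p(1)$. The quantity $\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$ is at most $\mathrm{KL}(p\|p')$. For the pair $p^*,p(\cdot|\theta)$ it is at least $H(\theta)/4$. The triangle inequality therefore gives
$$-\sum_n\log p(x_n|\theta)-NS(X)=N\,\mathrm{KL}(\hat p\|p(\cdot|\theta))-\xi\ge NH(\theta)/8-2\xi .$$
So every VB solution satisfies
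$$\bar F(X)-NS(X)-(Ka-\tfrac12)\log N\ge NH(\hat\theta)/8+G_N(\hat\theta)-O_p(1). \tag{6}$$

*Upper bound.* Let $\theta$ attain $g_N$, and define $\mathbf r$ by (5). Bounding the divergence by $\chi^2$ gives $N\,\mathrm{KL}(\hat p\|p(\cdot|\theta))=O_p(1)$. With probability tending to one, $\hat p(x)/p(x|\theta)\in[1/2,2]$ on $\Omega$. The mass of $p(\cdot|\theta)$ outside $\Omega$ is at most $1/N$. Thus $1+N_k$, $1+\nu_{km}$ and $1+\nu'_{km}$ are within constant factors of $1+N\pi_k$, $1+N\pi_k\mu_{km}$ and $1+N\pi_k(1-\mu_{km})$.

By (4), this $\mathbf r$ has $G_N(\hat\theta)=g_N+O_p(1)$. So the left side of (6) is at most $\Lambda\log N+O_p(1)$. Combining this with (3) and (6) gives $NH(\hat\theta)=O_p(1)$ for every VB solution, and then the other two claims. (Q.E.D.)

## Appendix B: Proof of Theorem 1

We use two facts from real algebraic geometry [11, Theorem 14.16 and Chapter 3].

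- Suppose a subset of $\mathbb R^3$ is defined by existential quantification of $l$ variables from $s$ polynomial conditions of degree at most $e$. Then it is defined by sign conditions on polynomials whose degrees sum to $(2se)^{O(l)}$.
- A positive semialgebraic function of $N$ is asymptotic to $cN^\lambda$, for some $c>0$ and rational $\lambda$.

**Step 1: Existence of $\Lambda$.** For rational $\alpha,\beta$, the function $N\mapsto e^{g_N}$ is semialgebraic, so $g_N=\Lambda(\alpha,\beta)\log N+O(1)$. The functions $g_N/\log N$, $N\ge2$, are concave, positively homogeneous and uniformly Lipschitz in $(\alpha,\beta)$. Hence they converge everywhere, to a concave function $\Lambda$.

**Step 2: The number of linear pieces.** Consider the set
$$\mathcal Z=\{(N,e^{T_N(\theta)},e^{D_N(\theta)}):N>0,\ NH(\theta)\le1\}.$$
It is defined by $O(KM)$ conditions of degree $O(KM)$, with $K(M+1)$ quantified variables. So it is described by signs of nonzero polynomials in $(N,U,V)$ whose degrees sum to $d\le(2KM)^{O(KM)}$. Let $P$ be the product of their distinct irreducible factors, omitting $U$, $V$ and the factors that involve only $N$. Put
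$$P'=\beta U\,\partial_UP-\alpha V\,\partial_VP .$$

Let $(\alpha,\beta)\ne0$ and let $N$ be large. Suppose $(U,V)$ minimizes $\alpha\log U+\beta\log V$ on the fibre $\mathcal Z_N$, which is a compact subset of $(0,\infty)^2$. Then $P=0$ there, since otherwise a whole neighbourhood would lie in $\mathcal Z_N$. If $(\partial_UP,\partial_VP)\ne0$, exactly one factor vanishes, and a short arc of the curve $P=0$ through the point lies in $\mathcal Z_N$. The Lagrange condition then gives $P'=0$. If the gradient vanishes, $P'=0$ holds trivially.

The operator $\beta U\partial_U-\alpha V\partial_V$ multiplies $N^kU^iV^j$ by $\beta i-\alpha j$. So an irreducible factor of $P$ divides $P'$ only if $\beta i-\alpha j$ is the same for all of its monomials. Each factor has two monomials with different $(i,j)$. Hence $P$ and $P'$ are coprime unless $(\alpha,\beta)$ lies on one of finitely many lines.

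Outside these lines, resultants give nonzero polynomials $R_1(N,U)$ and $R_2(N,V)$ of degree at most $d^2$ that vanish at the minimizer. When a polynomial vanishes at a positive point, two of its monomials are within a constant factor of each other. It follows that $\log U=T\log N+O(1)$ and $\log V=D\log N+O(1)$, where $T$ and $D$ belong to
$$\mathcal F=\{i/j:\ |i|\le d^2,\ 1\le j\le d^2\}$$
and may depend on $N$.

Thus $\Lambda(\alpha,\beta)=\alpha T+\beta D$ for some $(T,D)\in\mathcal F^2$. This holds on a dense set, and hence everywhere by continuity. Being concave, $\Lambda$ is the minimum of those linear forms with which it agrees on an open set. They form the set $E$, and $|E|\le|\mathcal F|^2\le(2KM)^{O(KM)}$.

**Step 3: The remainder.** After positive scaling, any nonzero $(\alpha,\beta)$ lies on a segment with rational endpoints on which $\Lambda$ is linear. On that segment, $g_N-\Lambda\log N$ is concave, and it is bounded in $N$ at the endpoints and the midpoint. So it is bounded on the whole segment. Lemma 2 now gives part 1.

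**Step 4: Parts 2 and 3.** By compactness and the minimality of $K^*$, every $\theta$ with $H(\theta)$ small has $K^*$ weights above a positive constant. A true parameter with $K-K^*$ zero weights has $T_N=K^*\log N+O(1)$. This proves part 2.

Suppose that $(T,D)$ is the only minimizer at $(\alpha,\beta)$. It is also the minimizer at $(\alpha\pm\varepsilon,\beta)$ for small $\varepsilon$. Apply (3) at these two points to a VB solution, and subtract $G_N(\hat\theta)=\Lambda\log N+O_p(1)$. We obtain $T_N(\hat\theta)=T\log N+O_p(1)$. For $K=K^*+1$, this gives the exponent $t=T-K^*$.

The same argument applies to a minimizer $\theta$ of (2), whose smallest weight thus satisfies $\log(1+N\pi_k)=t\log N+O(1)$. Suppose $\alpha,\beta>0$ and $0<t\le1/2$. Set this weight to zero and renormalize. Then $H=O(1/N)$ still holds, while $G_N$ drops by at least $\alpha t\log N-O(1)$. This contradicts (3). (Q.E.D.)

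## Appendix C: Proof of Theorem 2

Call a coordinate *blocked* at $x\in\Omega$ if flipping it takes $x$ outside $\Omega$. The construction has the following properties.

- At $s_\ell$, the $r+4$ coordinates outside $I$ are blocked. For $x\subset I$, we have $s_\ell\cup x\in\Omega$ exactly when $x\in\Delta_\ell$.
- At $w^+$, the $M-1$ coordinates other than $e_{|w|\bmod2}$ are blocked. For coordinates in $I\cup J$, this follows from parity.
- At a point of $Q$ containing $u$ or $v$, the $\kappa$ coordinates outside $J\cup\{u,v\}$ are blocked.

Call the points $s_\ell$, $w^+$ and $\tau=\{0,u,v\}$ *anchors*. Any two anchors differ in a coordinate that is blocked at one of them.

**Step 1: One component for each anchor.** Let $H(\theta)\le1/N$ with $N$ large, and write $\rho_k(x)=\pi_kB(x|\mu_k)$. Given a component $k$ and a point $x$ with $\rho_k(x)>0$, let $\omega_m$ be the probability under that component that coordinate $m$ differs from $x_m$. Flipping a set $y$ of coordinates of $x$ gives a point $x\triangle y$ with
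$$\rho_k(x\triangle y)\ge\rho_k(x)\prod_{m\in y}\omega_m. \tag{7}$$
In particular, $\omega_m\le1/(N\rho_k(x))$ if $m$ is blocked at $x$. Since $\mu_{km}(1-\mu_{km})\le\omega_m$, the $(k,m)$ term of $D_N$ is at least
$$\log\min\{N\pi_k,1/\omega_m\}-\log2. \tag{8}$$

For each anchor, choose a component that puts mass at least $c=\min_\Omega p^*/(2K)$ on it. Its blocked coordinates have $\omega_m\le1/(cN)$. Hence different anchors receive different components, as in the usual fooling set argument.

This reasoning applies to any number of components, and in particular to exact representations of $p^*$. So $K^*$ equals the number of anchors, $L+1+|W|$, which is the stated value. For $K=K^*+1$, exactly one component, say $k_0$, is left over.

By (8), the chosen components contribute at least $K^*\log N-O(1)$ to $T_N$, and their blocked coordinates contribute at least $D_0\log N-O(1)$ to $D_N$.

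**Step 2: The covering constraints.** For the component chosen for $s_\ell$, put $y_i=\min\{1,-\log\omega_i/\log N\}$ for $i\in I$. By (7),
$$\sum_{i\in x}y_i\ge1-O(1/\log N)\qquad(x\subset I,\ x\notin\Delta_\ell).$$
Raising each $y_i$ by $O(1/\log N)$, with a cap at $1$, makes $y$ feasible. By (8) and admissibility, the coordinates in $I$ of this component contribute at least $f_{\Delta_\ell}(y_0)\log N-O(1)$ to $D_N$.

**Step 3: The redundant component controls $y_0$.** Let $\varphi$ be the true cube component multiplied by its weight. Put $c_\ell=s_\ell\cup\{0\}$, and consider the four points
$$x_{00}=c_\ell,\quad x_{10}=c_\ell\cup\{u\},\quad x_{01}=c_\ell\cup\{v\},\quad x_{11}=c_\ell\cup\{u,v\}.$$
On these points, $p^*=\varphi$. Let $k$ be the component chosen for $\tau$, and put $\psi_{ij}=\rho_k(x_{ij})/\varphi(x_{ij})$. Both measures are products, so $\psi_{00}\psi_{11}=\psi_{10}\psi_{01}$.

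Let $\zeta$ be the largest value of $\rho_{k_0}$ on a point of $Q$ containing $u$ or $v$, and put $\eta=\zeta+N^{-1/2}$. The components chosen for anchors other than $\tau$ put mass $O(1/N)$ on such points. The component of $s_\ell$ puts mass at least $c\,\omega_0$ on $c_\ell$. Since $|p(x|\theta)-p^*(x)|\le N^{-1/2}$,
$$\psi_{10},\psi_{01}\ge1-C\eta,\qquad\psi_{11}\le1+C\eta,\qquad\psi_{00}\le1-c\,\omega_0+C\eta .$$
Therefore $1-2C\eta\le(1-c\,\omega_0+C\eta)(1+C\eta)$. This gives $\omega_0=O(\eta)$ for every $\ell$. There are two cases.

- If $\zeta\le N^{-1/2}$, put $t=0$. Then $y_0\ge\frac12-O(1/\log N)$ for every $\ell$, and the contribution of $k_0$ to $G_N$ is nonnegative.
- Otherwise $\zeta=N^{t-1}$ with $t\in(1/2,1]$, and $y_0\ge1-t-O(1/\log N)$ for every $\ell$. We have $\pi_{k_0}\ge\zeta$, and $\kappa$ coordinates are blocked at the point where $\zeta$ is attained. By (8), $k_0$ contributes at least $(\alpha+\beta\kappa)t\log N-O(1)$.

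Each $f_{\Delta_\ell}$ is nondecreasing and Lipschitz. Adding the contributions shows that $\Lambda$ is at least the right side of (1).

**Step 4: The matching upper bound.** Let $t\in[1/2,1]$ and $z=1-t$. Let $y^\ell$ attain $f_{\Delta_\ell}(z)$. Fix a small constant $\delta>0$ and put $\varepsilon=\delta N^{-z}$. We modify the true components in three ways.

First, let $\pi^*_\ell$ be the weight of the point mass at $s_\ell$. Replace this point mass by the product measure that gives mass $\pi^*_\ell\prod_{i\in x}\varepsilon_{\ell i}$ to $s_\ell\cup x$ for $x\subset I$, where
$$\varepsilon_{\ell0}=\varepsilon\varphi(c_\ell)/\pi_\ell^*,\qquad\varepsilon_{\ell i}=\delta N^{-y^\ell_i}\quad(i\ne0).$$
By the covering constraints, its mass outside $\Omega$ is $O(1/N)$.

Second, use the identity
$$\begin{pmatrix}1-\varepsilon&1\\1&1\end{pmatrix}=\frac1{1+2\varepsilon}\begin{pmatrix}1+\varepsilon\\1\end{pmatrix}\begin{pmatrix}1-2\varepsilon&1\end{pmatrix}+\frac\varepsilon{1+2\varepsilon}\begin{pmatrix}1\\2\end{pmatrix}\begin{pmatrix}2&1\end{pmatrix},$$
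whose rows and columns are indexed by $x_u,x_v\in\{0,1\}$. Replace $\varphi$ by its two pointwise products with the terms on the right. Both are product measures on $Q$. The second has mass of order $N^{t-1}$ and serves as the redundant component.

The total now equals $p^*$ on $\Omega\setminus W$, and differs from it by $O(\delta)$ on $W$. Third, remove this difference by changing the mass that each edge component puts on its point $w$. For small $\delta$, these masses stay bounded away from zero.

After normalization we obtain $\theta$ with $H(\theta)=O(1/N)$ and
$$T_N=(K^*+t)\log N+O(1),\qquad D_N=\bigl(D_0+\kappa t+f(z)\bigr)\log N+O(1).$$
For $t=0$, take $z=1/2$, omit the second modification and leave the redundant component empty. The remaining errors at the points $c_\ell$ are $O(N^{-1/2})$, so the same formulas hold. By (3), $\Lambda$ is at most the right side of (1). (Q.E.D.)

## Appendix D: Proof of Lemma 1

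In both parts we list *forbidden* sets, and let $\Delta$ consist of the sets that contain none of them.

**Part 1.** Write $z_0=k/l$ in lowest terms. The vertices are $0$, $1$ and a set $V$ of $l$ others. Forbid $V$, and forbid $\{0,1\}\cup V'$ for every $V'\subset V$ of size $l-k$.

Put $Y=\sum_{i\in V}y_i\ge1$. Averaging the second kind of constraint gives $y_0+y_1+(1-z_0)Y\ge1$. So the objective $y_0+y_1+Y$ is at least $1+z_0$. It is also at least $1+z$. The larger bound is attained by $y_i=1/l$ on $V$ and $y_1=\max\{z_0-z,0\}$.

**Part 2.** *The family.* Divide the nonzero vertices into classes named $p$ and $x_j,\bar x_j,c_j,\bar c_j$ for $0\le j\le h$, with the following sizes.

| Class | $\bar x_j,\ \bar c_j$ | $x_j\ (j\ge1)$ | $x_0,\ c_j$ | $p$ |
|---|---|---|---|---|
| Size | 4 | 5 | 6 | $24(h+1)$ |

The total is $n=43(h+1)+1$. The forbidden sets will be invariant under permutations within classes. By averaging, we may therefore take $y$ constant on each class. We write that constant as $1/5$ plus a real variable with the name of the class. Impose the constraints
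$$5p\ge0,\qquad u_j:=x_j+\bar x_j+3p\ge0,\qquad v_j:=c_j+\bar c_j+3p\ge0\qquad(0\le j\le h),$$
$$4c_{j+1}+\bar c_j\ge0,\qquad2x_{j+1}+2c_{j+1}+x_j\ge0,\qquad2x_{j+1}+2c_{j+1}+\bar x_j\ge0\qquad(0\le j<h),$$
$$4c_0\ge1/5,\qquad z+4x_0\ge1/5 .$$

Each constraint in the first two lines has coefficients that sum to five. It is imposed by forbidding every five-element set with those numbers of vertices from the named classes. The last line is imposed by forbidding any four vertices of class $c_0$, and the vertex $0$ together with any four vertices of class $x_0$. We also forbid every set of seven nonzero vertices, so that $|\Delta|\le2(n+1)^6$.

The class sizes are chosen so that
$$\sum_iy_i-\frac n5=z+2x_0+\sum_{j\ge1}x_j+2\sum_jc_j+4\sum_j(u_j+v_j). \tag{9}$$

*Lower bound.* Define
$$c_j^*=\frac{4^{-j}}{20},\qquad x_0^*=x_0,\qquad x^*_{j+1}=\frac{|x_j^*|}2-c_{j+1}^*,\qquad\phi(x_0)=\sum_{j=1}^hx_j^* .$$
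Since $p\ge0$, we have $\bar x_j\le u_j-x_j$ and $\bar c_j\le v_j-c_j$. The constraints thus imply
$$4c_{j+1}\ge c_j-v_j,\qquad2x_{j+1}+2c_{j+1}\ge|x_j|-u_j .$$

Put $\delta_j=c_j-c_j^*$, and denote positive and negative parts by superscripts $\pm$. We have $\delta_0\ge0$ and $\delta_{j+1}^-\le(\delta_j^-+v_j)/4$. Hence
$$\sum_j\delta_j^-\le\frac13\sum_jv_j. \tag{10}$$

Next put $\epsilon_{j+1}=x_{j+1}-|x_j|/2+c_{j+1}^*$, so that $\epsilon_{j+1}\ge-\delta_{j+1}-u_j/2$. The differences $d_j=x_j-x_j^*$ satisfy $d_0=0$ and $|d_{j+1}-\epsilon_{j+1}|\le|d_j|/2$. It follows that $\sum|d_j|\le2\sum|\epsilon_j|$, and
$$\sum_jd_j\ge\sum_j\epsilon_j-\frac12\sum_j|d_j|\ge-2\sum_j\epsilon_j^-\ge-2\sum_j\delta_j^+-\sum_ju_j. \tag{11}$$

By (10) and (11), the right side of (9) is at least
$$z+2x_0+\phi(x_0)+2\sum_jc_j^*. \tag{12}$$
The slopes of $\phi$ have the form $\sum_{j=1}^h\pm2^{-j}$ and lie in $(-1,1)$. So (12) increases with $x_0$, and its least value under the constraints is at $x_0=(1/5-z)/4$.

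*Attainment.* Let $0\le z\le2/5$ and take this $x_0$. Then $|x_0|\le c_0^*$, and by induction $|x_j^*|\le c_j^*\le1/20$. Set
$$p=0,\qquad x_j=-\bar x_j=x_j^*,\qquad c_j=-\bar c_j=c_j^* .$$
All the displayed constraints hold. Every nonzero vertex has $y_i\in[3/20,1/4]$, so the constraints on seven vertices hold too. This point attains (12). Hence
$$f_\Delta(z)=\frac z2+\phi\Bigl(\frac{1/5-z}4\Bigr)+\text{const}\qquad(0\le z\le2/5).$$

*Counting the pieces.* The ratios $x_j^*/c_j^*$ evolve by the map $s\mapsto2|s|-1$, which sends each half of $[-1,1]$ bijectively onto $[-1,1]$. So the signs of $x_0^*,\dots,x_{h-1}^*$ take each of the $2^h$ patterns on exactly one subinterval of $[-1/20,1/20]$. On that subinterval,
$$\phi'=\sum_{j=1}^h2^{-j}\prod_{i<j}\operatorname{sgn}x_i^*,$$
and these $2^h$ values are distinct. Thus $f_\Delta$ has exactly $2^h$ pieces on $[0,2/5]$, with slopes $1/2-\phi'/4\in(1/4,3/4)$. By convexity it is increasing on all of $[0,1]$, so $\Delta$ is admissible. (Q.E.D.)
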